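# Label Complexity Bounds for Unbiased and Range-Preserving Imputation in Active Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Active semi-supervised methods fit a binary regression model by replacing the outcomes in a pool of $N$ points with pseudo-outcomes that make the estimating equation unbiased. The pseudo-outcomes can leave $[0,1]$, and the equation may then have no root. We ask how many labels are needed if the equation must be exactly unbiased for every labeling and must always arise from pseudo-outcomes in $[0,1]$. For every pool in $p$ dimensions, the answer lies between $S$ and $O(p^3S\log N)$, where $S$ is the largest total sensitivity of a linearly separable labeling. When the covariates are distinct, non-adaptive designs need all $N$ labels. So does every scheme that keeps all sampling probabilities positive, as corrective weighting does. In contrast, $\Theta(\log N)$ adaptive labels are necessary and sufficient for one equally spaced covariate when $N$ is a power of two, and polylogarithmically many suffice with high probability for Gaussian pools of fixed dimension. Under overlap and moment conditions, our construction can be combined with the usual augmented estimator without changing its first-order behavior.

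## 1 Introduction

In many applications covariates are plentiful and outcomes are costly. Active learning (AL) chooses which outcomes to acquire, and corrective weights remove the bias caused by this choice [Farquhar *et al.*, 2021]. Lee *et al.* [2024] added an imputation model that annotates the rest of the pool. For a fixed imputation model, correct or not, their augmented estimating equation (AEE) is unbiased.

The AEE is the full-data equation evaluated at pseudo-outcomes, but it need not be the equation of any possible dataset. For example, suppose that a uniform sample contains no positive case. The implied prevalence is then the pool mean of the imputation model minus its sample mean. If this is negative, the equation has no root and the logistic loss is unbounded below. Clipping repairs the range but gives up exact unbiasedness.

We study how far the unbiasedness guarantee can be strengthened. Call a procedure *proper* if its equation always comes from some outcomes in $[0,1]$. An unbiased proper procedure can release a completed dataset whose logistic log-likelihood is unbiased at every parameter value, with no weights attached. Our contributions are the following.

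1. We prove that every unbiased proper procedure needs at least $S$ labels, where $S$ is a total sensitivity that depends only on the covariates. For distinct covariates, non-adaptive designs and schemes with positive sampling probabilities need a census, whatever weights and imputation model they use.
2. For every pool, we construct an unbiased proper procedure that reads $O(p^3S\log N)$ labels on every run. This determines the label complexity up to one logarithmic factor in fixed dimension.
3. In fixed dimension, under overlap and moment conditions, we make the augmented estimator proper while keeping its exact unbiasedness and first-order accuracy. The extra cost is negligible when the budget is of larger order than $S\log N$.
4. We evaluate the bounds for regular, Gaussian and uniform pools. The complexity ranges from logarithmic to linear in $N$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the main results, and Section 5 gives the algorithm. Section 6 treats examples and Section 7 discusses limitations. The proofs are in Section 8.

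## 2 Related Works

### 2.1 Unbiased Active Learning and Testing

Corrective weighting averages sequential estimates of the kind introduced by Raj [1956]. Imputation has been combined with active sampling by Lee *et al.* [2024] and Zrnic and Candès [2024]. The most recent exactly unbiased versions for sampling without replacement include those of Ashouritaklimi *et al.* [2026] and Wu *et al.* [2026]. These works address variance and confidence intervals. The pool-based methods among them give every remaining point a positive probability, so Theorem 1(c) below applies to them.

### 2.2 Range-Preserving Estimation

Hoeffding [1984] studied the conflict between unbiasedness and range preservation for multinomial sampling. Our lower bound starts from the classical observation that such an estimator must be exact at an extreme point of its range. Jacob and Thiery [2015] studied nonnegative unbiased estimators, and Kaniewski *et al.* [2015] characterized their query complexity for a single function. In our problem, one output must satisfy all facet inequalities of a polytope simultaneously.

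Practical remedies, such as truncated risks [Kiryo *et al.*, 2017] and bounded doubly robust estimators [Tan, 2010], are not exactly unbiased. For pools with distinct covariates, we know of no earlier procedure short of a census that has both properties.

### 2.3 Sensitivity Sampling and Exact Learning

Sensitivities come from the theory of coresets [Langberg and Schulman, 2010]. For logistic regression they have been used to compress data whose labels are known [Munteanu *et al.*, 2018]. Here they govern the cost of acquiring labels.

The first stage of our algorithm adapts the halving argument of Hegedüs [1995] and the elimination of pairs of hypotheses [Dasgupta, 2005; Golovin *et al.*, 2010]. The second stage matches moments by moving between vertices, in the spirit of herding [Welling, 2009]. The one-dimensional construction uses antithetic pairs within strata [Haber, 1967].

## 3 Problem Setup

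Let $\mathbf x_i=(1,\mathbf t_i)\in\mathbb R^p$, $i=1,\dots,N$, be the covariates, with $N\ge2$ and $d=p-1$. The outcomes $y\in\{0,1\}^N$ are fixed and unknown. Define

$$T(z)=\sum_{i=1}^N z_i\mathbf x_i,\qquad \mathcal Z=\{T(z):z\in[0,1]^N\}.$$

For a link $g$ with values in $[0,1]$, we consider equations of the form

$$\hat T-\sum_{i=1}^N\mathbf x_i\,g(\mathbf x_i^{\mathrm T}\boldsymbol\beta)=\mathbf 0.\tag{1}$$

The full-data equation has $\hat T=T(y)$.

A *procedure with budget $n$* is a randomized algorithm that knows the covariates, adaptively reads at most $n$ labels on every run, and returns $\hat T$.

- It is *unbiased* if $\mathbf E\hat T=T(y)$ for every $y$.
- It is *proper* if $\hat T\in\mathcal Z$ almost surely for every $y$.

Let $n^*$ be the smallest budget of an unbiased proper procedure.

A proper output equals $T(\hat y)$ for some $\hat y\in[0,1]^N$. Bernoulli rounding of $\hat y$ gives binary outcomes and preserves unbiasedness. As in the AEE, a pseudo-outcome may differ from the observed label at a sampled point.

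**Proposition 1.** *If $\hat T\notin\mathcal Z$, then (1) has no root. The logistic loss $\sum_i\log(1+e^{\mathbf x_i^{\mathrm T}\boldsymbol\beta})-\boldsymbol\beta^{\mathrm T}\hat T$ is nonnegative if $\hat T\in\mathcal Z$ and unbounded below otherwise. It has a minimizer if $\hat T$ is interior to $\mathcal Z$.*

To define the complexity measure, put

$$\ell_i(\mathbf u,z_i)=(\mathbf x_i^{\mathrm T}\mathbf u)_+-z_i\mathbf x_i^{\mathrm T}\mathbf u,\qquad L(\mathbf u,z)=\sum_i\ell_i(\mathbf u,z_i).$$

For binary $z_i$, the loss $\ell_i$ is $|\mathbf x_i^{\mathrm T}\mathbf u|$ if $\mathbf u$ misclassifies point $i$, and zero otherwise. Let $\mathcal H$ be the set of separable labelings $v_i=I(\mathbf x_i^{\mathrm T}\mathbf u>0)$, where no $\mathbf x_i^{\mathrm T}\mathbf u$ vanishes. Define

$$s_i(v)=\sup_{\mathbf u:\,L(\mathbf u,v)>0}\frac{\ell_i(\mathbf u,v_i)}{L(\mathbf u,v)},\qquad S=\max_{v\in\mathcal H}\sum_{i=1}^Ns_i(v).\tag{2}$$

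Then $0<s_i(v)\le1$ and $1\le S\le N$.

## 4 Estimation

### 4.1 Limits of Corrective Weighting

Let $R_{k-1}$ be the set sampled before step $k$. Existing methods draw $I_k\notin R_{k-1}$ with positive probabilities $\pi_k$ and form

$$G_k=\sum_{i\in R_{k-1}}y_i\mathbf x_i+\sum_{i\notin R_{k-1}}\hat m_{k-1}(\mathbf x_i)\mathbf x_i+\frac{y_{I_k}-\hat m_{k-1}(\mathbf x_{I_k})}{\pi_k(I_k)}\mathbf x_{I_k},\qquad \tilde T=\sum_{k=1}^n\alpha_kG_k.\tag{3}$$

Here $\pi_k$ and the imputation model $\hat m_{k-1}\in[0,1]$ depend only on earlier steps. The constants $\alpha_k\ge0$ sum to one. Each $G_k$ has conditional mean $T(y)$.

With a fixed imputation model and $\alpha_k=N(N-n)/\{n(N-k)(N-k+1)\}$, this is the AEE with normalized corrective weights. With $\alpha_k=1/n$, it is the vector version of the estimator of Wu *et al.* [2026].

**Theorem 1.** *Consider an unbiased proper procedure with budget $n$.*

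*(a) If $y=v\in\mathcal H$, it reads label $i$ with probability at least $s_i(v)$. Moreover, $n\ge\max\{S,\log_2|\mathcal H|\}$.*

*(b) If the covariates are distinct and labels are read in at most $B$ batches, then $n\ge B\{(N+1)^{1/B}-1\}$. In particular, a non-adaptive design needs $N$ labels.*

*(c) If the covariates are distinct and every unread point has positive conditional probability at every draw, then $n\ge N$.*

Part (c) allows any rule for computing $\hat T$, including refitting the imputation model on all sampled labels. For $n<N$, every such method is biased or improper.

**Remark 1.** Theorem 1 holds even if a proper procedure is only required to be unbiased within Hamming distance $n\ge1$ of one arbitrary labeling. Its bias is an average of decision trees of depth at most $n$, minus $T(y)$, so it is a multilinear polynomial of degree at most $n$. Such a polynomial is zero everywhere if it is zero on that ball.

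**Remark 2.** Improper outputs also occur when the full-data logistic estimate exists. Suppose that $n\le N-p-1$ and that any $p$ covariate vectors are linearly independent. Keep the labels read in an improper run, and label $p+1$ unread points by the signs in their linear dependence. The run still has positive probability. Now $L(\mathbf u,y)>0$ for all $\mathbf u\ne\mathbf 0$, so $T(y)$ is interior to $\mathcal Z$.

### 4.2 Proposed Estimator

The bound in Theorem 1(a) is nearly attained on every pool. No margin, boundedness or general position condition is needed.

**Theorem 2.** *Algorithm 1 in Section 5 is unbiased and proper. It reads at most*

$$2+4p^2(p+1)S\log(4N+1)+2S\log\{4(p+1)N^3+1\}$$

*labels. Hence, for an absolute constant $C$,*

$$S\le n^*\le Cp^3S\log N.$$

Algorithm 1 does not aim at a small variance, but it can be combined with (3). Consider a sequence of problems with $p$ fixed and $n\to\infty$. The constants $C,\delta>0$ below do not vary along the sequence.

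**Assumption 1.** *We have $\alpha_k\le C/n$, $\pi_k(i)\ge1/(CN)$ for unsampled $i$, $\sum_i\|\mathbf x_i\|^2\le CN$, and $\max_i\|\mathbf x_i\|=o(\sqrt n)$.*

**Assumption 2.** *$L(\mathbf u,y)\ge\delta N\|\mathbf u\|$ for all $\mathbf u$.*

Corrective weights satisfy the first condition of Assumption 1 when $n\le N/2$. Assumption 2 says that the two classes overlap in every direction.

**Theorem 3.** *For any estimator (3) and integer $r\ge1$, there is an unbiased proper procedure $\hat T$ with budget $n+(r+1)n^*$ and the following property. Under Assumptions 1 and 2, if $r\to\infty$, then*

$$N^{-1}\|\hat T-\tilde T\|=o_p(n^{-1/2}).$$

*For the logistic link, the roots of (1) based on $\hat T$ and $\tilde T$ then exist with probability tending to one, and differ by $o_p(n^{-1/2})$.*

Thus the proper estimator inherits any root-$n$ limit law of the augmented estimator. If $n/(S\log N)\to\infty$, letting $r$ grow slowly makes the total budget $(1+o(1))n$. Unbiasedness and properness hold without the two assumptions.

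## 5 Subsampling Probability and Algorithm

### 5.1 Sensitivity Based Subsampling Probability

Suppose that we impute a labeling $v\in\mathcal H$ and find that it is wrong at point $i$. The correction $(y_i-v_i)\mathbf x_i$ can be multiplied by $1/s_i(v)$, and by no more, without leaving $\mathcal Z$. Sampling $i$ with probability $s_i(v)/S$ and applying this correction therefore removes a fraction $1/S$ of the bias. The new point is a mixture of separable labelings, so the step can be repeated.

The bias decays geometrically but need not reach zero. It can be cancelled by extrapolating away from the starting point, which may leave $\mathcal Z$. We therefore first read a set of labels whose loss is large enough, in every direction, to absorb the extrapolation.

### 5.2 Algorithm

Put $K=2(p+1)N^2$. Classify $\mathbf u\in\mathbb R^p$ by which of the $4N$ inequalities $\pm\mathbf x_i^{\mathrm T}\mathbf u>1$ and $\pm\mathbf x_i^{\mathrm T}\mathbf u>K$ hold. Let $\mathcal U$ contain one vector from each class.

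A pair $(\mathbf u,\mathbf u')$ is a *conflict* if $\mathbf x_i^{\mathrm T}\mathbf u>K$ and $\mathbf x_i^{\mathrm T}\mathbf u'<-K$ for some $i$. The label $b$ at point $i$ *removes* the pair if $\max\{\ell_i(\mathbf u,b),\ell_i(\mathbf u',b)\}>1$.

**Algorithm 1** Unbiased Proper Imputation

*Stage 1.* Start with all conflicts in $\mathcal U\times\mathcal U$.

1. While conflicts remain, choose $i$ to maximize the smaller of the numbers of remaining conflicts removed by its two possible labels. Read $y_i$ and discard the conflicts that it removes.
2. Let $R$ be the set read, and let $V=\{\mathbf u:\ell_i(\mathbf u,y_i)\le1\text{ for all }i\in R\}$. Set $z_i=0$ if $\mathbf x_i^{\mathrm T}\mathbf u\le K$ throughout $V$, and $z_i=1$ otherwise.

*Stage 2.* Let $\mathbf x_i'=\mathbf x_i/2$ for $i\in R$ and $\mathbf x_i'=\mathbf x_i$ otherwise. Define $T'$ from these vectors. Put $P_0=T'(z)$ and $M=\lceil2S\log(2NK+1)\rceil$. For $k=1,\dots,M$:

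1. Draw a random $v\in\mathcal H$ for which $T'(v)$ has conditional mean $P_{k-1}$.
2. Select $i$ with probability $s_i(v)/S$, read $y_i$, and set
$$P_k=T'(v)+\frac{(y_i-v_i)\mathbf x_i'}{2s_i(v)}.$$
With the remaining probability, set $P_k=T'(v)$.

*Output.* With $\gamma=\{1-1/(2S)\}^M$, return

$$\hat T=\frac12\sum_{i\in R}y_i\mathbf x_i+\frac{P_M-\gamma P_0}{1-\gamma}.\tag{4}$$

## 6 Examples

### 6.1 One Equally Spaced Covariate

On a regular grid, a separate construction gives the exact order.

**Theorem 4.** *If $N\ge2$ is a power of two and $\mathbf x_i=(1,i)$, then $\log_2N\le n^*\le252\log_2N$.*

Non-adaptive designs need $N$ labels on this pool. Adaptivity therefore gives an exponential saving, although the labels are arbitrary.

### 6.2 Random Pools

**Theorem 5.** *Let the $\mathbf t_i\in\mathbb R^d$ be independent and identically distributed. The constants $c,C>0$ depend only on $d$.*

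*(a) For standard normal covariates, $n^*\le C(\log N)^{d+1}$ with probability at least $1-C/N$.*

*(b) For standard normal covariates with $d\ge5\log_2N$, we have $n^*=N$ with probability at least $1-N^{-1/2}$.*

*(c) For covariates uniform on the unit ball with $d\ge2$,*
$$cN^{(d-1)/(d+1)}\le\mathbf E\,n^*\le CN^{(d-1)/(d+1)}\log N.$$

*(d) In the setting of (c), fix $n\ge1$. Almost surely, for all large $N$, every proper procedure with budget $n$ satisfies*
$$\max_yN^{-1}\|\mathbf E\hat T-T(y)\|\ge c\,n^{-(d+3)/(d-1)}.$$

Part (d) shows that, on these pools, any repair of the range at a fixed budget leaves a bias that is at least polynomial in $1/n$.

## 7 Conclusion and Limitations

An unbiased augmented equation can be strengthened to the equation of an actual completed dataset. In fixed dimension, the number of labels required is the total sensitivity $S$, up to a logarithmic factor. For distinct covariates, this cannot be achieved below a census by changing weights, imputation models or positive sampling probabilities. Some labels must be chosen by search.

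We do not know whether the factor $\log N$ in Theorem 2 is ever necessary, and we have not optimized the dependence on $p$. Algorithm 1 enumerates $N^{O(p)}$ objects, so it is mainly of theoretical use. Our guarantees concern the estimating equation, and its root need not be unbiased. Finally, one could require the completed dataset to retain every observed label. The lower bounds still apply in that case, but the upper bounds are open.

## 8 Supplementary Material

### 8.1 Preliminaries and Proof of Proposition 1

The support function of $\mathcal Z$ is $h(\mathbf u)=\sum_i(\mathbf x_i^{\mathrm T}\mathbf u)_+$. For $P\in\mathbb R^p$, write $L(\mathbf u,P)=h(\mathbf u)-\mathbf u^{\mathrm T}P$. This is affine in $P$ and equals $L(\mathbf u,z)$ at $P=T(z)$. By separation,

$$P\in\mathcal Z\iff L(\mathbf u,P)\ge0\text{ for all }\mathbf u.\tag{5}$$

If no $\mathbf x_i^{\mathrm T}\mathbf u$ vanishes, then $\mathbf u^{\mathrm T}T(z)$ has a unique maximizer over $[0,1]^N$, which lies in $\mathcal H$. Every vertex of $\mathcal Z$ is exposed by such a $\mathbf u$. Hence $T$ maps $\mathcal H$ bijectively onto the vertices.

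For binary $z$, put $\mathbf a_i(z)=(1-2z_i)\mathbf x_i$. Flipping label $i$ adds $\mathbf a_i(z)$ to $T(z)$, and $\ell_i(\mathbf u,z_i)=(\mathbf a_i(z)^{\mathrm T}\mathbf u)_+$.

The sum in (1) always lies in $\mathcal Z$, which gives the first claim of Proposition 1. The logistic loss lies between $L(\boldsymbol\beta,\hat T)$ and $L(\boldsymbol\beta,\hat T)+N\log2$. The second claim follows from (5) and homogeneity. If $\hat T$ is interior, then $L(\boldsymbol\beta,\hat T)\ge\varepsilon\|\boldsymbol\beta\|$ for some $\varepsilon>0$, so a minimizer exists. ∎

### 8.2 Proof of Theorem 1

Couple the runs on different labelings by a common random seed. For $v\in\mathcal H$, the output lies in $\mathcal Z$ and its mean is the vertex $T(v)$. It therefore equals $T(v)$ almost surely.

(a) Let $q_i$ be the probability of reading $i$ under $v$, and let $v'$ be $v$ with label $i$ flipped. Whenever the run on $v$ does not read $i$, the run on $v'$ is identical and returns $T(v)$. Unbiasedness at $v'$ and (5) give

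$$L(\mathbf u,v')\ge(1-q_i)L(\mathbf u,v).$$

If $\ell_i(\mathbf u,v_i)>0$, the left side equals $L(\mathbf u,v)-\ell_i(\mathbf u,v_i)$. Hence $q_i\ge s_i(v)$, and summing gives $n\ge S$.

Next fix a seed for which the output is $T(v)$ for every $v\in\mathcal H$. The resulting decision tree has at least $|\mathcal H|$ leaves, so $n\ge\log_2|\mathcal H|$.

(b) Keep this seed. A generic direction orders the points strictly and gives $N+1$ threshold labelings in $\mathcal H$. A batch of size $n_b$ splits the surviving thresholds into at most $n_b+1$ classes. Answer according to a largest class each time. Only one threshold can survive at the end, so

$$N+1\le\prod_b(n_b+1)\le(1+n/B)^B.$$

(c) Let $\mathbf t_i$ be a vertex of the convex hull of the covariates. A hyperplane separates it from all other points, so $s_i(\mathbf 0)=1$. If $n<N$, another unread point is available at every draw. The procedure then misses $i$ with positive probability under $y=\mathbf 0$, contrary to (a). ∎

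### 8.3 Proof of Theorem 2

The first lemma transfers sensitivity bounds from separable labelings to arbitrary ones.

**Lemma 1.** *For every $z\in\{0,1\}^N$ there are weights $\omega_i\ge0$ with $\sum_i\omega_i\le p(p+1)S$ such that*

$$L(\mathbf u,z)>K\quad\Longrightarrow\quad\sum_{i:\,\ell_i(\mathbf u,z_i)>1}\omega_i\ge\tfrac12.$$

*Proof.* By Carathéodory's theorem, $T(z)=\sum_k\lambda_kT(v^k)$ is a convex combination of at most $p+1$ vertices, with $\lambda_k>0$. For each $k$ and $j$, the point $T(z)+\lambda_k\mathbf a_j(v^k)$ lies in $\mathcal Z$, since it results from flipping label $j$ in $v^k$. Therefore

$$\lambda_k\mathbf a_j(v^k)=\sum_ic_i\mathbf a_i(z)\quad\text{for some }c\in[0,1]^N.$$

Minimize $\sum_ic_i$ over all nonnegative solutions of these $p$ equations. A basic optimal solution has sum at most $N$ and a support $J_{kj}$ of size at most $p$. It follows that

$$\lambda_k\ell_j(\mathbf u,v^k_j)\le N\max_{i\in J_{kj}}\ell_i(\mathbf u,z_i).\tag{6}$$

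Set $\omega_i=\sum_{(k,j):\,i\in J_{kj}}s_j(v^k)$. These weights sum to at most $p(p+1)S$.

If $L(\mathbf u,z)>K$, then $\lambda_kL(\mathbf u,v^k)>2N^2$ for some $k$. The indices $j$ with $\lambda_k\ell_j(\mathbf u,v_j^k)>N$ carry more than half of this loss. By (2), their sensitivities $s_j(v^k)$ sum to at least $1/2$. By (6), each such $J_{kj}$ contains an $i$ with $\ell_i(\mathbf u,z_i)>1$. ∎

**Lemma 2.** *Stage 1 reads at most $1+4p^2(p+1)S\log(4N+1)$ labels. With $L_R(\mathbf u)=\sum_{i\in R}\ell_i(\mathbf u,y_i)$, its output satisfies*

$$L(\mathbf u,z)\le NK\,L_R(\mathbf u)\quad\text{for all }\mathbf u.\tag{7}$$

*Proof.* The $4N$ halfspaces have at most $\sum_{j\le p}\binom{4N}{j}\le(4N+1)^p$ membership patterns. Hence there are at most $(4N+1)^{2p}$ conflicts at the start.

Suppose that some remain. Let $f_i(b)$ be the fraction removed by label $b$ at point $i$, and let $\zeta_i$ minimize $f_i$. Every conflict has a member $\mathbf u$ with $L(\mathbf u,\zeta)>K$, because at the conflicting index one member has loss above $K$ under either label. Apply Lemma 1 to $\zeta$ and average over the remaining conflicts. This gives $\sum_i\omega_if_i(\zeta_i)\ge1/2$, so

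$$\max_i\min_bf_i(b)\ge\frac1{2p(p+1)S}.$$

Every query removes at least this fraction, which proves the bound on the number of labels.

Membership in $V$ and being a conflict depend only on the classes of the vectors involved. Thus $V$ contains no conflict at termination. If $z_i=0$, then $\mathbf x_i^{\mathrm T}\mathbf u\le K$ on $V$ by definition. If $z_i=1$, the absence of conflicts gives $\mathbf x_i^{\mathrm T}\mathbf u\ge-K$ on $V$. Hence $L(\cdot,z)\le NK$ on $V$. For any $\mathbf u$ and any $c>L_R(\mathbf u)$ we have $\mathbf u/c\in V$, and letting $c\downarrow L_R(\mathbf u)$ proves (7). ∎

We now analyze Stage 2. Define $\mathcal Z'$ and $L'$ from the vectors $\mathbf x_i'$. Positive rescaling does not change $\mathcal H$, so the vertices of $\mathcal Z'$ are the points $T'(v)$, $v\in\mathcal H$. Step 1 is therefore possible whenever $P_{k-1}\in\mathcal Z'$, and this holds for $k=1$. If $i$ is selected in step 2, then by (2),

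$$L'(\mathbf u,P_k)\ge\frac12L(\mathbf u,v)-\frac{\ell_i(\mathbf u,v_i)}{2s_i(v)}\ge0.$$

By induction, $P_k\in\mathcal Z'$ for all $k$.

*Unbiasedness.* Averaging first over $i$ and then over $v$ gives

$$\mathbf E(P_k\mid P_{k-1})=P_{k-1}+\frac{T'(y)-P_{k-1}}{2S}.$$

Stage 1 is deterministic for fixed $y$, so $\mathbf EP_M=\gamma P_0+(1-\gamma)T'(y)$. By (4), $\mathbf E\hat T=\frac12\sum_{i\in R}y_i\mathbf x_i+T'(y)=T(y)$.

*Properness.* The choice of $M$ gives $\gamma/(1-\gamma)\le1/(2NK)$. Using $L'(\mathbf u,P_0)\le L(\mathbf u,z)$ and (7),

$$L(\mathbf u,\hat T)=\frac12L_R(\mathbf u)+\frac{L'(\mathbf u,P_M)-\gamma L'(\mathbf u,P_0)}{1-\gamma}\ge\Big(\frac12-\frac{\gamma NK}{1-\gamma}\Big)L_R(\mathbf u)\ge0.$$

So $\hat T\in\mathcal Z$ by (5). Stage 2 reads at most $M$ labels, and adding the bound of Lemma 2 completes the proof. ∎

### 8.4 Proof of Theorem 3

*Construction.* Let $D=\max_i\|\mathbf x_i\|\ge1$ and $\alpha_0=D^{1/2}n^{-3/4}$. Let $G_0$ be the average of $r$ independent runs of an unbiased proper procedure with budget $n^*$. Run the sampler in (3) independently of these runs, and put

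$$A_k=\sum_{j=0}^k\alpha_j,\qquad P_k=A_k^{-1}\sum_{j=0}^k\alpha_jG_j.$$

Before step $k$, check whether $P_k$ would lie in $\mathcal Z$ for every possible index and label. Stop if it would not. Let $\tau\le n$ be the number of steps taken, and let $G'$ be one more independent run of the proper procedure. Return

$$\hat T=\{A_\tau P_\tau+(A_n-A_\tau)G'\}/A_n.$$

This is a convex combination of points of $\mathcal Z$. Writing $T=T(y)$, we have

$$A_n(\hat T-T)=\alpha_0(G_0-T)+\sum_{k=1}^n\alpha_kI(\tau\ge k)(G_k-T)+(A_n-A_\tau)(G'-T).$$

The event $\{\tau\ge k\}$ is decided before step $k$, and $G'$ is independent of $\tau$. Every term has mean zero, so $\hat T$ is unbiased.

*Early stopping is unlikely.* For the analysis, let the sampler run for all $n$ steps. Assumption 1 gives $\mathbf E\|G_k-T\|^2=O(N^2)$ for $k\ge1$, and hence $\tilde T-T=O_p(N/\sqrt n)$. The diameter of $\mathcal Z$ is $O(N)$, so $\mathbf E\|G_0-T\|^2=O(N^2/r)$.

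Consider the martingale $Y_k=\sum_{j=1}^k\alpha_j(G_j-T)/A_j$. Summation by parts gives

$$\|P_k-T\|\le\|G_0-T\|+2\max_j\|Y_j\|.$$

Since $\sum_{j\ge1}\alpha_j/A_j^2\le1/\alpha_0$, Doob's inequality yields $\mathbf E\max_j\|Y_j\|^2=O\{N^2/(n\alpha_0)\}=o(N^2)$. Thus $\max_k\|P_k-T\|=o_p(N)$.

From a point of $\mathcal Z$, every possible step has length $O\{ND/(n\alpha_0)\}=o(N)$. By Assumption 2 and (5), $\mathcal Z$ contains the ball of radius $\delta N$ about $T$. Hence $\tau=n$ with probability tending to one. On that event,

$$\hat T-\tilde T=\frac{\alpha_0(G_0-\tilde T)}{1+\alpha_0}=O_p(\alpha_0N)=o_p(N/\sqrt n).$$

*Roots.* Suppose that $\|P-T\|\le\delta N/2$. By Proposition 1, the logistic loss with statistic $P$ has a minimizer $\boldsymbol\beta(P)$. Comparison with $\boldsymbol\beta=\mathbf 0$ gives $\|\boldsymbol\beta(P)\|\le2\delta^{-1}\log2$.

For a unit vector $\mathbf u$, Assumption 2 implies $\sum_i|\mathbf x_i^{\mathrm T}\mathbf u|\ge\delta N$. Points with $\|\mathbf x_i\|>2C/\delta$ contribute at most $\delta N/2$. The other points therefore satisfy $\sum(\mathbf x_i^{\mathrm T}\mathbf u)^2\ge\delta^2N/4$, and their linear predictors are uniformly bounded. So the smallest eigenvalue of the Hessian at $\boldsymbol\beta(P)$ is at least a constant times $N$. The minimizer is unique, and the inverse function theorem shows that $P\mapsto\boldsymbol\beta(P)$ is $O(1/N)$-Lipschitz on this ball. Both $\hat T$ and $\tilde T$ lie in the ball with probability tending to one. ∎

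### 8.5 Proof of Theorem 4

The lower bound follows from Theorem 1(a), since $|\mathcal H|\ge N$.

*Blocks and cells.* To *sample* an integer interval $J$, draw a uniform point of $J$, read its label and that of its mirror image in $J$, and add weight $|J|/2$ to each. The resulting weights satisfy $\mathbf Ew_i=1$ and $\sum_{i\in J}w_i\mathbf x_i=\sum_{i\in J}\mathbf x_i$. A sampled interval is called a *block*.

For $W=1,2,4,\dots,N$, the *$W$-cells* are the sets $\{kW+1,\dots,(k+1)W\}$. The *span* of a block or cell is its convex hull. To *fill* a cell, sample each maximal interval in it that is not yet covered by blocks.

We fill cells in nondecreasing order of size and finish with the $N$-cell. A filled $W$-cell is then a union of blocks and has total weight $W$. Its *color* is a label that carries weight at least $W/2$.

Return $\hat T=\sum_iw_iy_i\mathbf x_i$. The blocks partition the pool, and each is chosen before its own draw. Hence $\hat T-T(y)$ is a sum of at most $N$ martingale differences, and $\hat T$ is unbiased.

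*A condition for properness.* We have

$$L(\mathbf u,\hat T)=\sum_iw_i\ell_i(\mathbf u,y_i)-\sum_J\sum_{i\in J}(w_i-1)(\mathbf x_i^{\mathrm T}\mathbf u)_+.$$

The inner sum vanishes unless $\mathbf x_i^{\mathrm T}\mathbf u$ takes both signs on $J$. In that case, after rescaling, $\mathbf u=\pm(-\theta,1)$ with $\theta$ interior to the span of $J$. There is at most one such block, and its inner sum is at most $|J|^2$.

Let $\Lambda^\pm(\theta)=\sum_iw_i\ell_i(\pm(-\theta,1),y_i)$, computed from the weights assigned so far. These functions never decrease as sampling proceeds. By (5), it suffices to have the following property for each $W\ge2$ before any $W$-cell is filled.

$(\mathrm I_W)$ Every $W$-cell is covered by blocks, or has $\Lambda^\pm\ge W^2$ throughout its span.

*Stage $W$.* For $W=1,2,\dots,N/2$, we establish $(\mathrm I_{2W})$ by filling $W$-cells. We describe the steps for $\Lambda^+$. They are repeated for $\Lambda^-$ with the colors exchanged.

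A $W$-cell of color 0 ensures $\Lambda^+\ge4W^2$ at distance $8W$ or more to its left. A cell of color 1 does the same to its right.

We keep a *pivot*, initially absent, which is a pair of adjacent $W_0$-cells from an earlier stage, colored 0 on the left and 1 on the right. If $\theta_0$ is its midpoint, then

$$\Lambda^+(\theta)\ge\tfrac12W_0(|\theta-\theta_0|-W_0)\ge4W^2\quad\text{when }|\theta-\theta_0|\ge9W^2/W_0.$$

The *window* consists of the $W$-cells whose spans meet $[\theta_0-9W^2/W_0,\ \theta_0+9W^2/W_0]$. There are at most $20W/W_0$ of them. If there is no pivot, the window consists of all $W$-cells. Fill its first and last cells, and choose a cell $\Gamma$ as follows.

- If the first has color 1, let $\Gamma$ be the first.
- Otherwise, if the last has color 0, let $\Gamma$ be the last.
- Otherwise, bisect the window, filling one cell at each step, to find adjacent cells colored 0 and 1. Make them the new pivot and let $\Gamma$ be the left one.

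In each case, $\Lambda^+(\theta)\ge4W^2$ for all $\theta\in[1,N]$ farther than $9W$ from the span of $\Gamma$. Now fill the 11 cells on each side of $\Gamma$, as far as they exist. This covers every $2W$-cell whose span comes within $9W$ of $\Gamma$. After both signs are treated, $(\mathrm I_{2W})$ holds.

*Cost.* Let $m=\log_2N$ and fix a sign. Apart from bisection, a stage uses at most 24 fills. The first bisection uses at most $m$. Each later one uses at most $\log_2(W/W_0)+5$, where $W_0$ is the cell size at the previous bisection. These logarithms telescope to at most $m$. Each sign therefore uses at most $31m$ fills, and the total is at most $62m+1$.

Every block starts at the left end of a filled cell or just after the right end of one. So there are at most twice as many blocks as fills. Each block costs at most two labels, which gives at most $248m+4\le252m$ labels. ∎

### 8.6 Proof of Theorem 5

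For $v\in\mathcal H$, let $\Delta_i$ be the smallest number of points with label $v_i$ in a closed halfspace containing $\mathbf t_i$. If $\ell_i(\mathbf u,v_i)>0$, all points with that label in some such halfspace have loss at least $\ell_i(\mathbf u,v_i)$. Hence

$$s_i(v)\le1/\Delta_i.\tag{8}$$

As in the proof of Theorem 1(c), $S$ is at least the number of vertices of the convex hull of the covariates.

(a) We may assume $N>d+1$. The closed cone of vectors weakly consistent with $v$ has an extreme ray. By general position, $v$ is therefore given by a hyperplane through exactly $d$ data points, except at those $d$ points.

Fix $d$ indices and one side of their hyperplane. Condition on these points and on which other points lie on that side, say $M$ of them. After a rotation, these $M$ points are independent with a common continuous product distribution.

A closed halfspace containing $\mathbf t_i$ contains one of the $2^d$ closed orthants with apex $\mathbf t_i$. Fix an orientation. Let $r_i$ count the $M$ points in this orthant, including $i$, and let $U_i$ be its probability. Then $1/\Delta_i$ is at most the sum of $1/r_i$ over orientations. The $U_i$ are independent, and each is a product of $d$ independent uniform variables, with density $\{\log(1/u)\}^{d-1}/(d-1)!$.

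Put $A=8(d+2)\log N$. Given $\mathbf t_i$, the count $r_i$ stochastically dominates $\mathrm{Bin}(M,U_i)$. By the Chernoff bound, except with probability $N^{-d-1}$, every $i$ satisfies $1/r_i\le f(U_i)$, where

$$f(u)=I(Mu<A)+\frac{2}{Mu}I(Mu\ge A).$$

If $M>A$, integration gives

$$M\,\mathbf Ef(U_1)=A\sum_{k<d}\frac{\{\log(M/A)\}^k}{k!}+\frac{2\{\log(M/A)\}^d}{d!}\le C(\log N)^d.$$

The same bound is immediate if $M\le A$. Since $0\le f\le1$, a second Chernoff bound gives $\sum_if(U_i)\le C'(\log N)^d$ except with probability $N^{-d-1}$.

Take a union bound over the at most $2^{d+1}N^d$ choices of indices, side and orientation. By (8), $S=O\{(\log N)^d\}$ with probability at least $1-C/N$. Theorem 2 gives the claim.

(b) For $i\ne j$,

$$P(\mathbf t_j^{\mathrm T}\mathbf t_i\ge\|\mathbf t_i\|^2)\le\mathbf Ee^{-\|\mathbf t_i\|^2/2}=2^{-d/2}.$$

Except with probability $N^22^{-d/2}\le N^{-1/2}$, every point is a hull vertex, and then $S=N$.

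(c) Let $\rho=(d-1)/(d+1)$. For $0<\eta\le1$, the ball contains at least $c\eta^{-(d-1)/2}$ disjoint caps $\{\mathbf t:\mathbf e^{\mathrm T}\mathbf t>1-\eta\}$ with $\|\mathbf e\|=1$, each of probability at least $c\eta^{(d+1)/2}$. Take $\eta=N^{-2/(d+1)}$. Each cap is occupied with probability bounded away from zero, and an occupied cap contains a hull vertex. Hence $\mathbf ES\ge c'N^\rho$.

For the upper bound we use a theorem of Bárány [2001]: $k$ independent uniform points in a convex body in $\mathbb R^d$ are in convex position with probability at most $(Ck^{-2/(d-1)})^k$. Among $M$ such points, some $k$ are therefore in convex position with probability at most $(CeMk^{-1/\rho})^k$. So the largest such subset has expected size $O(M^\rho)$.

Following Clarkson and Shor [1989], keep each pool point independently with probability $q$. Let $\kappa_q$ be the largest number of kept points in convex position. Jensen's inequality gives $\mathbf E\kappa_q\le C(qN)^\rho$.

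Given the pool and $v$, point $i$ is a hull vertex of the kept points of its class with probability at least $q(1-q)^{\Delta_i-1}$. Hence

$$\sum_iq(1-q)^{\Delta_i-1}\le2\,\mathbf E(\kappa_q\mid\text{pool}).$$

The right side does not depend on $v$. Divide by $q$, integrate over $(0,1)$, and use (8) to obtain

$$\mathbf ES\le2C\int_0^1(qN)^\rho\,\frac{dq}q=O(N^\rho).$$

Theorems 1 and 2 now give (c).

(d) Take $2n$ disjoint caps with directions $\mathbf e_j$ and height $\eta=c'n^{-2/(d-1)}$. Put $\mathbf u_j=(\eta-1,\mathbf e_j)$, and let $y^j$ be the indicator of cap $j$. Then $L(\mathbf u_j,y^j)=0$ and $\|\mathbf u_j\|\le\sqrt2$. By the strong law of large numbers, eventually $h(\mathbf u_j)\ge cN\eta^{(d+3)/2}$ for all $j$.

Let $b=\max_y\|\mathbf E\hat T-T(y)\|$. Under $y=\mathbf 0$, some cap $j$ receives no query with probability at least $1/2$. On this event, the run on $y^j$ is identical. Properness implies that the first coordinate $\hat T_1$ is nonnegative and that $\mathbf u_j^{\mathrm T}\hat T\le\hat T_1$. Under $y=\mathbf 0$ we also have $\mathbf E\hat T_1\le b$. By (5),

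$$\sqrt2\,b\ \ge\ \mathbf E_{y^j}L(\mathbf u_j,\hat T)\ \ge\ \tfrac12h(\mathbf u_j)-b.$$

Thus $b\ge h(\mathbf u_j)/5$, which proves (d). ∎
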